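# Relational Variational Approximation without the Exponential Cost of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large hybrid systems are often modeled by multiplying parfactors over populations of exchangeable random variables. Choi and Amir bound the distance from such a model to a mixture of iid variables by the sum of the parfactors' errors divided by the normalizing constant $z$. For discrete populations of size $n$, this constant is typically exponentially small in $n$. The main result of this paper replaces $1/z$ by $z^{-1/n}$, and more precisely by local constants of the individual atoms. For discrete atoms that several parfactors share, the new bound does not depend on the number of values, and a lower bound matches it up to a constant factor. For shared continuous atoms, the earlier bound is shown to fail. Under a bound on conditional densities we prove a replacement, whose order is optimal in Hellinger distance.

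## 1 Introduction

Sensor networks, groundwater systems and markets contain large populations of similar objects. A relational model describes such a system by several parfactors, each expressing one source of knowledge, and takes their normalized product. Inference becomes much simpler if the variables of each population are iid given a few latent variables. It is therefore important to know how much accuracy this form loses.

Finite de Finetti theorems answer the question for one parfactor. If a law on $n$ exchangeable $d$-valued variables extends to $N$ such variables, it is within $O(dn/N)$ of a mixture of iid laws [5]. Choi and Amir [4, Theorem 4] pass to a product of parfactors at the cost of a factor $1/z$. Even two uniform laws on $\{0,1\}^n$ have $z=2^{-n}$. Their guarantee thus usually requires $N$ to be exponential in $n$.

We show that normalization costs only a per-variable factor. Consider two $N$-extendible parfactors on one population, with $N\ge2n$, and put $\kappa=z^{-1/n}$.

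- For discrete variables, the total variation error is at most $8\kappa n/N$. This order is optimal.
- For continuous variables whose extensions have conditional densities at most 1, the squared Hellinger error is $O(n^2\kappa\log(e\kappa)/N)$. This is optimal up to the logarithm.
- Without the density condition, the continuous error can stay at least $1/2$ as $N\to\infty$, while $z$ stays bounded below.

The full result, Theorem 7, covers any number of parfactors and of discrete and continuous atoms.

We first define the **models** (Section 2) and recall **variational forms** (Section 3). We then give the **construction** of the approximation (Section 4) and prove the **relational-variational lemmas** that lead to the main theorem (Section 5). Related work is reviewed in Section 6. **Examples and lower bounds** follow in Section 7.

## 2 Relational Hybrid Models (RHMs)

An **atom** $a$ is a tuple $X_a=(X_{a,1},\dots,X_{a,n_a})$ of $n_a\ge2$ random variables (**rvs**) in a standard Borel space. A **parfactor** $g$ is a finite set of atoms together with a probability law $P_g$ on their rvs. As in [4], $P_g$ is the normalized product of the ground factors of $g$. An **RHM** is a finite set of parfactors.

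**Definition** (Extension). An extension of $P_g$ is a law $\bar P_g$ with $N_{g,a}\ge n_a$ rvs for each $a\in g$. It is invariant under permutations within each atom separately, and its marginal on the first $n_a$ rvs of each atom is $P_g$. We call these first rvs **visible**. The other $M_{g,a}=N_{g,a}-n_a$ rvs of atom $a$ are **auxiliary**.

We fix an extension of every parfactor. An atom is **private** if it occurs in one parfactor, and **shared** otherwise. Private atoms need no further assumption.

Each shared atom has a $\sigma$-finite reference measure $\mu_a$. It is **discrete** if $\mu_a$ is counting measure on a countable set. Otherwise we call it **continuous**, and assume $N_{g,a}>n_a\ge3$. We impose one condition.

**(B)** *For each shared atom $a$ and each $g\ni a$, the conditional law under $\bar P_g$ of one rv of $a$, given all other rvs of $\bar P_g$, is at most $\mu_a$.*

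Condition (B) is automatic for discrete atoms. If the conditional Lebesgue densities of a real atom are bounded by $b_a$, it holds with $\mu_a$ equal to $b_a$ times Lebesgue measure. This covers nondegenerate Gaussian extensions, and any extension smoothed by independent noise of bounded density.

Let $X$ be the tuple of shared visible rvs. We write $X_g$ for those in $g$, and $X_{-a}$ for those outside $a$. The symbol $f_g$ denotes marginal and conditional densities of shared rvs under $\bar P_g$. By (B), averaging and the chain rule, **all these densities are at most 1**. Put
$$z=\int\prod_g f_g(x_g)\,d\mu(x),$$
and assume $z>0$. The **joint law** $P$ gives $X$ the density $z^{-1}\prod_g f_g(x_g)$. Given $X$, it draws the private rvs of each $g$ independently from $P_g(\cdot\mid X_g)$. When every $P_g$ has a density, $P$ is their normalized product.

**Definition** (Local constants). For a shared atom $a$ and a parfactor $g$, let
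$$z_a(x_{-a})=\int\prod_{g\ni a}f_g(x_a\mid x_{g\setminus a})\,d\mu(x_a),$$
$$\kappa_a=\big\|z_a(X_{-a})^{-1/n_a}\big\|_{L^2(P)},\qquad \ell_g=\sqrt2+\big\|\log f_g(X_g)\big\|_{L^2(P)}.$$

**Lemma 1** (Local and Global Constants). *We have $z\le1$, $\kappa_a\le z^{-1/n_a}$ and $\ell_g\le3+\log(1/z)$.*

*Proof.* Consider a product of marginal densities $f_g$ in which every rv of integration occurs at least once. Its integral is at most 1. To see this, expand each density by the chain rule in a common order. For each rv keep one conditional density, bound the others by 1, and integrate from last to first. In particular $z\le1$.

The density of $X_{-a}$ is $z^{-1}z_a(x_{-a})\prod_gf_g(x_{g\setminus a})$. Hence $E[1/z_a(X_{-a})]\le1/z$. Since $2/n_a\le1$, Jensen's inequality bounds $\kappa_a$.

Every shared rv occurs in some parfactor other than $g$, so $E[1/f_g(X_g)]\le1/z$. Thus the nonnegative variable $\log(1/f_g(X_g))$ exceeds $\log(1/z)+u$ with probability at most $e^{-u}$. Its $L^2$ norm is therefore at most $\log(1/z)+\sqrt2$. □

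## 3 Background: Variational Forms

A **variational form** is a mixture
$$Q=E\Big[\bigotimes_a q_a^{\otimes n_a}\Big],$$
where the one-variable laws $q_a$ are random and may depend on one another. They are the latent variables of [4]. For finite-valued atoms, with $d_a$ values each, Lemma 3 and Theorem 4 of [4] give a variational form with
$$d_{TV}(P,Q)\le\frac1z\sum_g\sum_{a\in g}\frac{2d_an_a}{N_{g,a}}.\tag{1}$$
Here $d_{TV}(P,Q)=\sup_W|P(W)-Q(W)|$.

For densities $p$ and $q$, define
$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \Gamma(p,q)=1-\langle\sqrt p,\sqrt q\rangle^2.$$
We use the standard inequalities
$$d_{TV}\le H\le\sqrt2,\qquad H^2\le2\Gamma,\qquad H^2\le\mathrm{KL}\le\chi^2.$$
Both $d_{TV}$ and $H^2$ are jointly convex, and subadditive over product laws. We also need a form of the Efron–Stein inequality [6].

**Lemma 2** (Tensorization). *If $Y=(Y_1,\dots,Y_m)$ has density $p$, then*
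$$\Gamma\Big(p,\bigotimes_iq_i\Big)\le\sum_iE\,\Gamma\big(p(\cdot\mid Y_{-i}),q_i\big).$$

*Proof.* Let $\Pi_i$ be the orthogonal projection in $L^2$ onto functions of the form $\sqrt{q_i(y_i)}\,\phi(y_{-i})$. These projections commute, so $1-\prod_i\Pi_i\le\sum_i(1-\Pi_i)$. Evaluate both quadratic forms at $\sqrt p$. □

## 4 Construction: A Lifted Variational Form

The construction chooses the latent variables of all parfactors together, after the parfactors have been multiplied. It works in the following probability space. Draw $X$ from $P$. Then, independently for each $g$, draw all remaining rvs of $\bar P_g$ from $\bar P_g(\cdot\mid X_g)$. The visible rvs have joint law $P$. From now on, expectations refer to this space.

A **latent family** is a tuple $\Theta=(\Theta_g)$. Each $\Theta_g$ is a function of the rvs of $\bar P_g$ that does not use the visible rvs of shared continuous atoms. The densities $f_g(\cdot\mid\cdot,\Theta_g)$ are again at most 1. Define $z_a(X_{-a},\Theta)$ as in Section 2, with each $f_g$ also conditioned on $\Theta_g$.

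**Lemma 3** (Refining the Latent Variables). *Let $\Theta$ be a latent family.*

*(i) Given $\Theta$, the density of $X$ is proportional to $\prod_gf_g(x_g\mid\Theta_g)$.*

*(ii) $E\,z_a(X_{-a},\Theta)^{-2/n_a}\le\kappa_a^2$.*

*(iii) Let $\Theta^0,\dots,\Theta^M$ be latent families with each $\Theta_g^s$ a function of $\Theta_g^{s+1}$. Put*
$$V=\max_s z_a(X_{-a},\Theta^s)^{-1/n_a},\qquad \Lambda=\max_s\log\frac1{f_g(X_g\mid\Theta_g^s)}.$$
*Then $\|\Lambda\|_2\le\ell_g$. If $n_a\ge3$, then $\|V\|_2\le\sqrt3\,\kappa_a$.*

*Proof.* Let $\pi_g$ be the law of $\Theta_g$ under $\bar P_g$. By Bayes' rule, $\Theta_g$ has density $f_g(X_g\mid\theta_g)/f_g(X_g)$ with respect to $\pi_g$, given $X$. So $(X,\Theta)$ has law
$$z^{-1}\,\mu(dx)\prod_gf_g(x_g\mid\theta_g)\,\pi_g(d\theta_g).\tag{2}$$
This proves (i).

Now integrate (2) over $x_a$. Given $X_{-a}$, the family $\Theta$ has density $z_a(X_{-a},\theta)/z_a(X_{-a})$ with respect to $\bigotimes_g\bar P_g(d\theta_g\mid X_{g\setminus a})$. The reciprocal of a density has mean at most 1 under the law it defines. Jensen's inequality gives (ii).

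For (iii), we use Ville's inequality. Suppose $R_s$ is the density of a probability $\mathbb P$ with respect to another probability, on increasing $\sigma$-fields. Splitting at the first $s$ with $R_s\le u$ gives $\mathbb P(\min_sR_s\le u)\le u$.

Apply this to the two densities identified above, conditionally on $X_{-a}$ and on $X$ respectively. The claims follow from
$$\int_0^1u^{-2/n_a}\,du\le3,\qquad\int_0^1(\log u)^2\,du=2.\qquad\square$$

We now specify the latent family and the approximation.

> **Construction.**
> 1. For each private or shared discrete atom $a\in g$, put in $\Theta_g$ its **urn**, the multiset of all its $N_{g,a}$ values.
> 2. For each shared continuous atom $a\in g$, choose $t_{g,a}$ uniformly from $\{0,\dots,M_{g,a}-1\}$, independently of everything else. Put in $\Theta_g$ the first $t_{g,a}$ auxiliary rvs of $a$.
> 3. For a private or shared discrete atom, let $q_a$ be the conditional law of $X_{a,1}$ given $\Theta$.
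> 4. For a shared continuous atom, let $q_a(x)\propto\prod_{g\ni a}f_g(X_{a,1}=x\mid\Theta_g)$. If this product vanishes almost everywhere, use any fixed density.
> 5. Return $Q=E\big[\bigotimes_aq_a^{\otimes n_a}\big]$.

Conditioning on $\Theta$ always includes the numbers $t_{g,a}$. Lemma 3 is applied with these numbers fixed.

Under $\bar P_g$, permuting the rvs of an atom in Step 1 changes neither the law nor $\Theta_g$. Given $\Theta_g$ and all other atoms, that atom is therefore a uniform ordering of its urn. With Lemma 3(i), this gives the following description.

**(F)** *Given $\Theta$, the private atoms, the shared discrete atoms, and the block of all shared continuous atoms are mutually independent. A private atom is a sample without replacement from its urn. The law of a shared discrete atom $a$ is the normalized product of the sampling laws of its urns, with normalizing constant $z_a(X_{-a},\Theta)$.*

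Suppose there are no shared continuous atoms. Then, by (2), the law of $\Theta$ is the product of the $\pi_g$ and of one potential $z_a$ per shared atom. Both $z_a$ and $q_a$ depend only on the urns of $a$. So $Q$ is a variational RHM with the same graph as $P$, up to unary potentials.

## 5 Relational-Variational Lemmas

We treat a discrete atom first, then a continuous atom, and finally a general RHM. We write $(N)_n=N(N-1)\cdots(N-n+1)$.

### 5.1 Discrete Atoms

**Lemma 4** (Error of a Product of Urns). *Let $k$ urns contain $N_1,\dots,N_k\ge n\ge2$ colored balls. Let $U_g$ be the law of the colors of $n$ ordered draws without replacement from urn $g$. Suppose $z_0=\sum_x\prod_gU_g(x)>0$. Let $R=z_0^{-1}\prod_gU_g$, and let $q$ be its one-variable marginal.*

*(i) If $k\ge2$, then $H(R,q^{\otimes n})\le4z_0^{-1/n}\sum_g(n-1)/N_g$.*

*(ii) If $k=1$ and there are $d$ colors, then $d_{TV}(R,q^{\otimes n})\le\min\{\binom n2,\,2\sqrt d\,(n-1)\}/N_1$.*

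*Proof.* Let $p_g(j)$ be the proportion of color $j$ in urn $g$. Define
$$r_j(u)=\prod_g\big(p_g(j)-u/N_g\big)_+,\qquad s_j=\sum_g\frac1{N_g}\prod_{g'\ne g}p_{g'}(j).$$
On $u\ge0$, the function $r_j$ is nonincreasing and $s_j$-Lipschitz. For a word $x$ of any length with histogram $(h_j)$, put $w(x)=\prod_j\prod_{u=0}^{h_j-1}r_j(u)$. For words of length $n$,
$$\prod_gU_g(x)=w(x)\prod_g\frac{N_g^n}{(N_g)_n}.\tag{3}$$
Let $\zeta=\sum_jr_j(0)$ and $\sigma=(n-1)\|s\|_2$. We claim that, if $\sigma<\zeta$,
$$\mathrm{KL}(R\,\|\,q^{\otimes n})\le\frac{\sigma^2}{(\zeta-\sigma)^2}.\tag{4}$$

*Step 1: the last draw.* Let $\nu\propto w$ be the law on words $y$ of length $n-1$, and let $h$ be the histogram of $y$. Put $T(y)=\sum_jr_j(h_j)$ and $\bar T=E_\nu T$. The Lipschitz bounds give $T\ge T_0:=\zeta-\sigma$.

Since $R(y,j)=\nu(y)r_j(h_j)/\bar T$, the first $n-1$ rvs have law $\nu T/\bar T$. Consequently
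$$\bar Tq_j=E_\nu r_j(h_j),\qquad (n-1)q_j=\frac{E_\nu[h_jT]}{\bar T}\ge\frac{T_0}{\bar T}E_\nu h_j.\tag{5}$$

*Step 2: the variance of a count.* Each sequence $m\mapsto\frac1{m!}\prod_{u<m}r_l(u)$ is log-concave without internal zeros. Convolution preserves this property [9]. Let $B_j$ be the convolution of these sequences over $l\ne j$. Then
$$c_m:=m!\,\nu(h_j=m)\ \propto\ B_j(n-1-m)\prod_{u<m}r_j(u)$$
is also log-concave without internal zeros. Therefore
$$E_\nu h_j-\operatorname{Var}_\nu h_j=\frac12\sum_{m,m'}\frac{(m-m')(c_mc_{m'+1}-c_{m+1}c_{m'})}{m!\,m'!}\ge0.$$
It follows that $\operatorname{Var}_\nu r_j(h_j)\le s_j^2E_\nu h_j$.

*Step 3: the chain rule.* Given $y$, the last rv has law $(r_j(h_j)/T)_j$. For a law $p\ll q$ and any constant $c$, we have $\chi^2(p\|q)\le\sum_{j:q_j>0}(p_j-cq_j)^2/q_j$. Take $c=\bar T/T$ and use (5). The mutual information under $R$ then satisfies
$$I(X_n;X_1,\dots,X_{n-1})\le\frac1{T_0\bar T}\sum_{j:q_j>0}\frac{\operatorname{Var}_\nu r_j(h_j)}{q_j}\le\frac{(n-1)\|s\|_2^2}{T_0^2}.$$
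The left side of (4) equals $\sum_{i=2}^nI(X_i;X_1,\dots,X_{i-1})$. By exchangeability, the last term is the largest. This proves (4).

*Step 4: the two cases.* For (i), let $\delta=\sum_g(n-1)/N_g$ and $\tau=z_0^{1/n}\le1$. Since $k\ge2$, we have $\sum_j\prod_{g'\ne g}p_{g'}(j)\le1$ for every $g$. Hence $\sigma\le(n-1)\|s\|_1\le\delta$.

We may assume $4\delta/\tau<\sqrt2$, since $H\le\sqrt2$. Now $\sum_xw(x)\le\zeta^n$ and $\prod_g(N_g)_n/N_g^n\ge(1-\delta)^n$. So (3) gives $\zeta\ge\tau(1-\delta)\ge\tau-\delta$. Thus $\zeta-\sigma\ge\tau-2\delta\ge\tau/4$, and (4) proves (i).

For (ii), $\zeta=1$ and $\sigma=\sqrt d\,(n-1)/N_1$. If $\sigma\le1/2$, then (4) gives $d_{TV}\le2\sigma$. Otherwise this inequality is trivial. The other bound holds because $n$ draws with replacement repeat a ball with probability at most $\binom n2/N_1$. □

### 5.2 Continuous Atoms

Urns do not help for shared continuous atoms, because different urns typically have no value in common. Instead, we show that the visible rvs add little information once some auxiliary rvs are known. This must be proved under the joint law, which can be exponentially far from each $\bar P_g$.

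Fix a shared continuous atom $a$, and write $n=n_a$. Let $I$ be a set of shared visible rvs. For $g\ni a$, let $v_g^I$ be the conditional density under $\bar P_g$ of auxiliary rv number $t_{g,a}+1$ of $a$, given $X_{g\cap I}$ and $\Theta_g$. If $X_{a,i}\notin I$, exchangeability makes $v_g^I$ the conditional density of $X_{a,i}$ as well. Put
$$\psi_I=\prod_{g\ni a}\sqrt{v_g^I},\qquad\tau=z_a(X_{-a},\Theta)^{1/n}.$$
Norms of $\psi_I$ are taken in $L^2(\mu_a)$. Note that $q_a=\psi_\emptyset^2/\|\psi_\emptyset\|^2$ whenever $\psi_\emptyset\ne0$.

**Lemma 5** (Stability of Predictions). *For every $I$,*
$$\Big(E\,\frac{\|\psi_I-\psi_\emptyset\|^2}{\tau}\Big)^{1/2}\le\beta:=2\sum_{g\ni a}\Big(\frac{\sqrt3\,\kappa_a\ell_g}{M_{g,a}}\Big)^{1/2}.$$

*Proof.* Fix $g\ni a$ and write $M=M_{g,a}$. Let $v_g^*$ be $v_g^I$ when $I$ contains all shared visible rvs. We first show that
$$E\big[H^2(v_g^*,v_g^I)/\tau\big]\le\sqrt3\,\kappa_a\ell_g/M.\tag{6}$$

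Fix all the numbers $t$ except $t_{g,a}$. For $0\le s\le M$, let $\Theta^s$ be the latent family with $t_{g,a}=s$. Let $V$ and $\Lambda$ be as in Lemma 3(iii), and put
$$J_s=-\log f_g(X_{g\setminus I}\mid X_{g\cap I},\Theta_g^s),\qquad V_s=\max_{s'\le s}z_a(X_{-a},\Theta^{s'})^{-1/n}.$$
All conditional densities are at most 1, so $0\le J_s\le\Lambda$.

Take $t_{g,a}=s<M$, and let $Y$ be the next auxiliary rv. Bayes' rule gives
$$J_s-J_{s+1}=\log\frac{v_g^*(Y)}{v_g^I(Y)}.$$
In the space of Section 4, $Y$ has density $v_g^*$ given $(X,\Theta^s)$. Hence
$$E[J_s-J_{s+1}\mid X,\Theta^s]=\mathrm{KL}(v_g^*\|v_g^I)\ge H^2(v_g^*,v_g^I).$$
Moreover, $V_s$ is a function of $(X,\Theta^s)$, and $V_s\ge1/\tau$. Averaging over $s$, we see that $M$ times the left side of (6), with the other numbers $t$ fixed, is at most $E\sum_{s<M}V_s(J_s-J_{s+1})$.

Set $V_{-1}=0$. Since $V_s$ is nondecreasing, summation by parts gives
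$$\sum_{s<M}V_s(J_s-J_{s+1})=\sum_{s<M}(V_s-V_{s-1})J_s-V_{M-1}J_M\le V\Lambda.$$
Cauchy–Schwarz and Lemma 3(iii) now prove (6). They also show that all the terms above are integrable.

Finally, all $v_g^I$ lie in $[0,1]$, so
$$\|\psi_I-\psi_\emptyset\|\le\sum_{g\ni a}\big(H(v_g^I,v_g^*)+H(v_g^*,v_g^\emptyset)\big).$$
Apply Minkowski's inequality and (6). □

The next lemma turns this additive estimate into an estimate for the normalized law.

**Lemma 6** (Error of a Continuous Atom). *Let $p_a$ be the conditional density of $X_a$ given $\mathcal F=\sigma(X_{-a},\Theta)$, and put $\Gamma_a=\Gamma(p_a,q_a^{\otimes n})$. Then*
$$2\,E\,\Gamma_a\le36\,n\kappa_a\Big(\sum_{g\ni a}\sqrt{\ell_g/M_{g,a}}\Big)^2.$$

*Proof.* For $0\le j<n$, let $\psi_j$ be $\psi_I$ for the set $I$ consisting of $X_{-a}$ and $X_{a,1},\dots,X_{a,j}$. Put $e_j=E[\|\psi_j-\psi_\emptyset\|^2\mid\mathcal F]$. By Lemma 3(i) and the chain rule,
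$$p_a(x)=\tau^{-n}\prod_{j=0}^{n-1}\psi_j(x_{j+1})^2,\tag{7}$$
where $\psi_j$ is evaluated with the history $x_1,\dots,x_j$.

The density $p_a$ is exchangeable. The conditional density of its last rv, given the others, is $\psi_{n-1}^2/\|\psi_{n-1}\|^2$. Its $\Gamma$-distance from $q_a$ is the squared sine of the angle between $\psi_{n-1}$ and $\psi_\emptyset$. This squared sine is at most $\|\psi_{n-1}-\psi_\emptyset\|^2/\|\psi_\emptyset\|^2$. Lemma 2 gives
$$\|\psi_\emptyset\|^2\,\Gamma_a\le ne_{n-1},\tag{8}$$
which also holds when $\psi_\emptyset=0$.

We next bound $\|\psi_\emptyset\|$ from below. Integrating (7) from the last rv to the first shows that
$$E\Big[\prod_j\|\psi_j\|^{-2}\,\Big|\,\mathcal F\Big]\le\tau^{-n}.$$
Apply Jensen's inequality to the convex function $u^{-1/(2n)}$, and then the inequality of arithmetic and geometric means:
$$\sqrt\tau\le E\Big[\prod_j\|\psi_j\|^{1/n}\,\Big|\,\mathcal F\Big]\le\frac1n\sum_jE\big[\|\psi_j\|\,\big|\,\mathcal F\big]\le\|\psi_\emptyset\|+\frac1n\sum_j\sqrt{e_j}.$$
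Multiply by $\sqrt{\Gamma_a/\tau}$, and use (8) and $\Gamma_a\le1$. This gives
$$\sqrt{\Gamma_a}\le\sqrt{ne_{n-1}/\tau}+\frac1n\sum_j\sqrt{e_j/\tau}.$$
Since $\tau$ is $\mathcal F$-measurable, Lemma 5 and Minkowski's inequality yield $E\Gamma_a\le(\sqrt n+1)^2\beta^2$. The lemma follows because $8\sqrt3\,(1+n^{-1/2})^2<36$ for $n\ge3$. □

### 5.3 Main Result: Variational RHMs

For a private atom $a\in g$ with $d_a\le\infty$ values, define
$$\epsilon_a=\frac{\min\{\binom{n_a}2,\ 2\sqrt{d_a}\,(n_a-1)\}}{N_{g,a}}.$$
For a shared atom, define
$$\eta_a=\begin{cases}\displaystyle4\kappa_a\sum_{g\ni a}\frac{n_a-1}{N_{g,a}}&\text{if $a$ is discrete},\\[3mm]\displaystyle6\sum_{g\ni a}\sqrt{\frac{n_a\kappa_a\ell_g}{N_{g,a}-n_a}}&\text{if $a$ is continuous}.\end{cases}$$

**Theorem 7** (Error of Variational RHMs). *For every RHM as in Section 2, the variational form $Q$ of Section 4 satisfies*
$$d_{TV}(P,Q)\le\sum_{a\ \mathrm{private}}\epsilon_a+\Big(\sum_{a\ \mathrm{shared}}\eta_a^2\Big)^{1/2}.$$
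*If there are no private atoms, the same bound holds for $H(P,Q)$. Both statements remain true with $\kappa_a$ replaced by $z^{-1/n_a}$ and $\ell_g$ replaced by $3+\log(1/z)$.*

*Proof.* Condition on $\Theta$ and use (F). We compare each independent block with the corresponding factors $q_a^{\otimes n_a}$.

- A private atom has total variation error at most $\epsilon_a$, by Lemma 4(ii).
- A shared discrete atom has expected squared Hellinger error at most $\eta_a^2$, by Lemma 4(i) and Lemma 3(ii).
- For the continuous block, apply Lemma 2 with whole atoms as coordinates. By (F), the conditional law of atom $a$ given the rest of the block is $p_a$. So the squared Hellinger error of the block has expectation at most $2\sum_aE\Gamma_a$. By Lemma 6, this is at most the sum of $\eta_a^2$ over the block.

Subadditivity of $H^2$ gives
$$E\,H^2\Big(\mathrm{Law}(X\mid\Theta),\bigotimes_{a\ \mathrm{shared}}q_a^{\otimes n_a}\Big)\le\sum_{a\ \mathrm{shared}}\eta_a^2.$$
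Without private atoms, convexity of $H^2$ finishes the proof. In general, use $d_{TV}\le H$ and Jensen's inequality for the shared rvs. Then add the errors of the private atoms and use convexity of $d_{TV}$. The last sentence of the theorem follows from Lemma 1. □

**Corollary 8** (Discrete RHMs). *If all atoms are finite-valued, then*
$$d_{TV}(P,Q)\le\sum_g\sum_{a\in g}c_a\frac{n_a-1}{N_{g,a}},$$
*where $c_a=4z^{-1/n_a}$ for shared atoms and $c_a=2\sqrt{d_a}$ for private atoms.*

When every $d_a\ge2$, each term is smaller than the corresponding term of (1). For shared atoms, $1/z$ is replaced by its $n_a$-th root and the factor $d_a$ disappears.

## 6 Related Work

Choi and Amir [4] pose the approximation problem for products of extendible parfactors. Their Theorem 4 is the only earlier bound for this problem that we know. Later work on lifted inference uses exchangeability for exact computation [14] and develops variational algorithms for hybrid models [3]. Luttermann et al. [12] bound the effect of symmetrizing factors that are multiplicatively close to symmetric ones. Extendibility does not imply two-sided multiplicative closeness to a mixture of iid laws.

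For one exchangeable law, the theory is sharp. Diaconis and Freedman [5] introduced the urn reduction and the rates $dn/N$ and $n^2/N$. Stam's relative entropy bound [16] gives order $\sqrt d\,n/N$, and [8, 10] refine it. The private-atom terms $\epsilon_a$ are of these known orders. Steps 1 and 3 of Lemma 4 extend Stam's chain-rule method to a product of urns. Step 2 uses the known fact that an ultra-log-concave law has variance at most its mean.

Inserting the best one-parfactor bounds into [4, Theorem 4] leaves the factor $1/z$. Pointwise domination by a mixture of iid laws [7, 18] can be multiplied across parfactors. However, the dominating product may have much larger mass than $z$, so this does not control the normalized law. Results on weighted exchangeability [17] concern multiplication by one-variable weights.

Conditioning on a random number of auxiliary rvs is the pinning, or correlation rounding, method [13, 15]. It is used for de Finetti theorems in [1, 2]. Those arguments work under the original law. The additions in Lemmas 5 and 6 are to carry the argument out under the normalized product, and to control the small normalizers that appear there.

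## 7 Examples and Lower Bounds

First, consider $A$ shared binary atoms of size $n$, each in at most $k$ parfactors, with all extensions of size $N$. Suppose every one-variable conditional probability of every $P_g$ lies in $[\gamma,1-\gamma]$. The chain rule gives $\kappa_a\le\gamma^{1-k}$ and $z\le(1-\gamma)^{An}$. So (1) is trivial unless $N$ is exponential in $An$. Theorem 7 gives
$$d_{TV}(P,Q)\le4k\gamma^{1-k}\sqrt A\,\frac nN.$$

Second, we show that the orders in Theorem 7 are attained. Below, $c$ denotes positive absolute constants.

**Theorem 9** (Lower Bounds). *Fix any finite list of triples $(n_a,N_a,K_a)$ with $n_a\ge3$, $N_a\ge2n_a$ and $K_a\ge30$. There are RHMs in which each atom $a$ lies in two parfactors, with extension size $N_a$ and $\kappa_a\le K_a$, and for which the following hold.*

*(i) The atoms are binary, and every variational form $Q$ satisfies*
$$d_{TV}(P,Q)\ge c\min\Big\{1,\Big(\sum_a(n_aK_a/N_a)^2\Big)^{1/2}\Big\}.$$

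*(ii) The atoms are real, (B) holds for Lebesgue measure, $\ell_g\le n_a+2$ for $g\ni a$, and every variational form $Q$ satisfies*
$$H(P,Q)\ge c\min\Big\{1,\Big(\sum_an_a^2K_a/N_a\Big)^{1/2}\Big\}.$$

For these classes of models, Theorem 7 gives the same expressions as upper bounds, up to absolute constants. With a single atom, $\kappa_a=z^{-1/n}$. So the dependence on $z$ is optimal in the discrete case, and optimal up to $\log K_a$ in the squared Hellinger bound.

*Proof.* Each parfactor contains just one atom, so the atoms are independent. We drop the index $a$ when considering one atom, and use $(m)_n\ge(m/e)^n$ for $m\ge n$.

(i) Let $m=\max\{n,\lceil e^2N/K\rceil\}$. Then $n\le m\le N/2$ and $n/m\ge c\min\{1,nK/N\}$. The two parfactors sample from urns with compositions $(m,N-m)$ and $(N-m,m)$. On a word with $h$ ones, their product is
$$\frac{(m)_h(m)_{n-h}(N-m)_h(N-m)_{n-h}}{(N)_n^2}\ge\Big(\frac m{2e^2N}\Big)^n.$$
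Summing over the $2^n$ words gives $\kappa\le e^2N/m\le K$.

Let $B$ be the uniform law on $\{0,1\}^n$, let $\rho$ be the density of the atom with respect to $B$, and put $S=2h-n$. The function $\rho$ is symmetric in $S$. For $n/2\le h<n$,
$$\frac{\rho(h+1)}{\rho(h)}\le\frac{m-h}{m-n+h+1}\le e^{-(S+1)/m}.$$
Hence $\rho\,e^{S^2/(4m)}$ is nonincreasing in $|S|$.

Let $W_1=\{S^2\le5n/4\}$ and $W_2=\{S^2\ge3n/2\}$. Markov's inequality gives $B(W_1)\ge1/5$. Under $B$ we have $ES^4\ge2n^2$, $E[S^4;W_2^c]\le3n^2/2$ and $ES^8\le105n^4$. So Cauchy–Schwarz gives $B(W_2)\ge1/420$.

By monotonicity, either $\rho\ge e^{n/(32m)}$ on $W_1$, or $\rho\le e^{-n/(32m)}$ on $W_2$. In both cases $d_{TV}(\rho B,B)\ge cn/m$.

We now compare with an arbitrary mixture, following the idea in [5]. Under iid Bernoulli$(p)$ rvs and for $1\le j\le n/2$, the derivative in $p$ of $\Pr(j\le h\le n-j)$ is
$$n\binom{n-1}{j-1}\big(p^{j-1}(1-p)^{n-j}-p^{n-j}(1-p)^{j-1}\big).$$
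Thus $|S|$ is stochastically smallest at $p=1/2$. The event $W=\{\prod_a\rho_a>1\}$ is decreasing in every $|S_a|$. So $Q(W)\le(\bigotimes_aB_a)(W)$ for every variational form $Q$, and therefore $d_{TV}(P,Q)\ge d_{TV}(P,\bigotimes_aB_a)$.

Kontorovich [11, Theorem 1] proves that, for laws on finite sets,
$$d_{TV}\Big(\bigotimes_aR_a,\bigotimes_aB_a\Big)\ge0.1798\min\Big\{1,\Big(\sum_ad_{TV}(R_a,B_a)^2\Big)^{1/2}\Big\}.$$
This proves (i).

(ii) Let $m=\max\{n,\lceil4eN/K\rceil\}\le N$. Cut the line into cells of length $1/N$, and choose two families of $2N$ cells with exactly $m$ cells in common. Each extension draws $N$ cells without replacement from its family, and then a uniform point in each cell. Its conditional densities are at most $N/(N+1)$, so (B) holds.

On its support, $f_g=N^n/(2N)_n\ge2^{-n}$, which gives $\ell_g\le n+2$. The common support of the two parfactors has measure $(m)_n/N^n$. Hence $\kappa\le4eN/m\le K$.

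Let $W$ be the event that the rvs of each atom occupy distinct common cells. Then $P(W)=1$. By Maclaurin's inequality, an iid law gives one atom this property with probability at most $(m)_n/m^n$. Therefore
$$Q(W)\le\exp\Big(-\sum_a\frac{n_a(n_a-1)}{2m_a}\Big).$$
Finally, $H^2(P,Q)\ge2-2\sqrt{Q(W)}$ and $n(n-1)/m\ge c\min\{1,n^2K/N\}$. □

Third, we show that condition (B) cannot be dropped, even when the parfactors themselves have bounded densities.

**Proposition 10** (Failure without (B)). *For every $n\ge2$ and $N\ge n^2$, there are two $N$-extendible densities on $[0,1]^n$, both at most 4, with $z\ge2/(n+1)$, whose normalized product is at total variation distance at least $1/2$ from every variational form.*

*Proof.* We start on a finite set of values. A value consists of a label $l\in\{1,\dots,N\}$, a bit $b$, and a table $\xi$ with one sign $\xi(T)$ for each $n$-set $T$ of labels. Let $\phi_1\equiv1$. Let $\phi_2(b_1,\dots,b_n)$ be $1$ if $\sum_ib_i=\lfloor n/2\rfloor$, and $-1$ otherwise.

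Under extension $g\in\{1,2\}$, the $N$ labels form a uniform permutation and the bits are independent and fair. The tables are uniform subject to
$$\prod_{i:\,l_i\in T}\xi_i(T)=\phi_g\big((b_i)_{l_i\in T}\big)\quad\text{for every }T.$$
This law is exchangeable, and different constraints involve disjoint table entries. Every constraint except the one for $T=\{l_1,\dots,l_n\}$ contains an auxiliary entry. Those constraints therefore disappear from the visible marginal.

Put $\alpha=N^n/(N)_n\in[1,2]$. With respect to the uniform law, $f_g$ equals $2\alpha$ when the labels are distinct and the remaining constraint holds. Otherwise it is zero. Hence
$$z=2\alpha\binom n{\lfloor n/2\rfloor}2^{-n}\ge\frac2{n+1}.$$
Replace each value by a uniform point in its own subinterval of $[0,1]$, with all subintervals of equal length. This preserves the densities and $z$.

On the support of $f_1f_2$, exactly $\lfloor n/2\rfloor$ bits equal 1. Binomial probabilities satisfy $p_{h-1}p_{h+1}\ge p_h^2/4$ for $0<h<n$. So $p_{h-1}+p_{h+1}\ge p_h$, and $p_h\le1/2$. Every variational form thus gives this support probability at most $1/2$. □

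Each of these parfactors is within $\binom n2/N$ of a variational form. Letting $N\to\infty$ shows that [4, Theorem 4] does not hold as stated for shared continuous atoms.

Finally, Theorem 7 needs extendibility, and not merely small errors of the individual parfactors. Let $U$ be uniform on binary words with $\lfloor n/2\rfloor$ ones. On $\{0,1,2\}^n$, take $P_1=(1-2^{-n})\delta_{(2,\dots,2)}+2^{-n}U$, and let $P_2$ be uniform on $\{0,1\}^n$. Their errors are at most $2^{-n}$ and $0$, and $z^{-1/n}=4$. Yet their normalized product is $U$, whose error is at least $1/2$.

## 8 Conclusions

This paper makes two contributions. (1) For discrete RHMs, it replaces the factor $1/z$ in the variational error by local per-variable constants, and it determines the optimal order. (2) For RHMs with shared continuous atoms, it shows that an additional assumption is necessary, and gives one under which the error is polynomially bounded in the population sizes and local constants.

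Some questions remain open. For shared continuous atoms, the Hellinger order is optimal when $\ell_g=O(n_a)$, but we do not know whether the total variation error is of order $n^2\kappa/N$ or as large as its square root. We also do not know whether the factor $\log\kappa$ is needed in general. The results concern approximation error, and make no claim about the time needed to compute $Q$.
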